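# A sharp sample size threshold for unconstrained bandwidth matrix selection by cross-validation

Claude

*Autonomous unpublished manuscript*

**Abstract**

Convergence rates for full bandwidth matrix selectors are derived with the dimension $d$ fixed, and do not say how many observations such a selector needs. We answer this question for unbiased cross-validation with the Gaussian kernel. There is an explicit integer $n_d\sim 2^{d/2+1}d^2$ such that, for every density in dimension $d\ge2$, the criterion is almost surely unbounded below if $2\le n\le n_d$ and almost surely has a minimizer if $n>n_d$. For log-concave densities and $d\to\infty$, the same threshold governs performance. If $n\ge(1+\varepsilon)n_d$, the selector achieves a fraction $1-o_p(1)$ of the largest possible reduction in mean integrated squared error relative to the zero estimate. If the coordinates are also independent, the diagonal selector achieves its own optimum with exponentially fewer observations. We also find the exact threshold for boundedness of biased cross-validation.

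*AMS subject classifications:* 62G07; 62G20

*Keywords:* Cross-validation; Gaussian kernel; High dimension; Log-concave density; MISE; Phase transition

## 1. Introduction

A full bandwidth matrix allows a kernel density estimator to smooth along directions other than the coordinate axes, but it has $d(d+1)/2$ entries to be chosen from the data. Duong and Hazelton [7] obtained relative rates of convergence for plug-in and biased cross-validation (BCV) selectors of such matrices. They closed by doubting, on account of this parameter count, that full matrices are useful beyond three or four dimensions. Their rates cannot resolve the matter, because the constants depend on $d$ in an unspecified way and the existence of a minimizer is taken for granted.

Later theory has the same limitation. Rates for unbiased cross-validation (UCV) and smoothed cross-validation with full matrices are given in [4,8], and an oracle inequality for a penalized selector over finite families of matrices in [15]. These results treat $d$ as fixed, as do the optimality theorem of Stone [14] and the study of constrained matrices by Sain et al. [12]. Biroli and Mézard [1] let $d$ grow in proportion to $\log n$, but they consider a non-random scalar bandwidth.

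An example shows what a fixed-dimension analysis misses. Take 29 observations from any trivariate density, and flatten a Gaussian kernel onto the plane through three of them. If the kernel is wide enough within that plane, the UCV criterion tends to $-\infty$. With 30 observations, almost surely no sequence of matrices has this effect. The mechanism is the one by which tied data defeat univariate cross-validation (Silverman [13, Section 3.4.3]). Here, however, the data are continuous, and the ties are created by the freedom to orient the kernel.

We ask how many observations cross-validation needs in order to choose a full matrix. Theorem 1 and Corollary 1 give the exact number required for the UCV selector to exist. One might expect that many more are required for it to work, since exponentially many subsets of the sample are available for approximate ties. Theorem 2 shows otherwise. For log-concave densities and $d\to\infty$, exceeding the threshold by any fixed percentage makes the selector efficient, in a sense defined in Section 2. Theorem 3 shows that, for independent log-concave coordinates, diagonal matrices need exponentially fewer observations. We know of no earlier threshold of either kind for bandwidth matrices.

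Section 2 introduces the criteria and proves a uniform deviation bound, Lemma 1. Existence is the subject of Section 3. Efficiency is treated in Section 4, where the proofs rest on Lemmas 2–4. Section 5 considers what the results mean for the use of full matrices.

## 2. Bandwidth matrix selection

Let $X_1,\dots,X_n$ be a random sample from a density $f$ on $\mathbb R^d$, where $d,n\ge2$. Write $\phi_H$ for the $N(0,H)$ density, $\phi=\phi_I$, $|H|=\det H$ and $R(g)=\int g^2$. The estimator is $\hat f(x;H)=n^{-1}\sum_i\phi_H(x-X_i)$, with $H$ symmetric and positive-definite. The UCV criterion is

$$\mathrm{UCV}(H)=R(\hat f(\cdot;H))-\frac{2}{n(n-1)}\sum_{i\ne j}\phi_H(X_i-X_j).$$

Both this and the BCV criterion of [7] have the form

$$Q(H)=\frac{|H|^{-1/2}}{n}\Big\{R(\phi)+\frac1{n-1}\sum_{i\ne j}T\big(H^{-1/2}(X_i-X_j)\big)\Big\}.\tag{1}$$

For UCV, $T=(1-n^{-1})\phi_{2I}-2\phi$. For BCV, $T=\frac14\Delta^2\phi$, where $\Delta$ is the Laplacian.

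Put $Y=X_1-X_2$ and

$$k_H(y)=e^{-y^TH^{-1}y/2},\qquad w(H)=(2\pi)^{-d/2}|H|^{-1/2},$$

$$p(H)=\mathbb E\,k_H(Y),\qquad \hat p(H)=\frac1{n(n-1)}\sum_{i\ne j}k_H(X_i-X_j).$$

For square integrable $f$, the zero estimate has integrated squared error $R(f)$. The *gain* of $H$ is the amount by which the mean integrated squared error (MISE) falls below this value:

$$\Gamma(H)=R(f)-\mathrm{MISE}(H)=w(H)\{2p(H)-\beta p(2H)-v\},\tag{2}$$

where $v=2^{-d/2}/n$ and $\beta=(1-n^{-1})2^{-d/2}$. Replacing $p$ by $\hat p$ in (2) gives $\hat\Gamma=-\mathrm{UCV}$.

Let $\Gamma^*=\sup_H\Gamma(H)$. We call a selector $\hat H$ *efficient* if $\Gamma(\hat H)/\Gamma^*\to1$ in probability. Since $w(H)p(H)=R(f*\phi_{H/2})$, and further smoothing reduces $R$, we have $\beta p(2H)\le p(H)$. Thus

$$w(p-v)\le\Gamma\le w(2p-v),\qquad \hat\Gamma\le w(2\hat p-v).\tag{3}$$

We shall need to estimate $p$ uniformly over all matrices, with an error that is small compared with $p+v$. The usual reduction to $n/2$ independent pairs leaves a remainder of order $n^{-1}$, which exceeds $v$. Lemma 1 provides a remainder of order $n^{-2}$, apart from factors of $D=d^2\log n$.

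For an ellipsoid $E$ centred at the origin, let $\mu(E)=\mathbb P(Y\in E)$ and $M(E)=\sup_x\mathbb P(X_1\in x+E)$. Let $\hat\mu(E)$ be the proportion of pairs $i\neq j$ with $X_i-X_j\in E$. Unless stated otherwise, $C$ and $c$ are positive absolute constants whose values may change.

**Lemma 1.** *Let $n\ge4$. With probability at least $1-3/n$, for all centred ellipsoids $E$ and all $\delta\in(0,1]$,*

$$|\hat\mu(E)-\mu(E)|\le\delta\mu(E)+\frac C\delta\Big\{\frac{DM(E)}n+\frac{D^2}{n^2}\Big\}.\tag{4}$$

**Proof.** We use the Vapnik–Chervonenkis relative deviation inequalities [3, Theorem 5.1] in the following form. Suppose that a class of sets cuts out at most $S$ subsets of any $2N$ points, and let $P_N$ be the empirical measure of $N$ independent draws from $P$. With probability at least $1-\alpha$, for every set $F$ in the class and every $\delta\in(0,1]$,

$$|P_N(F)-P(F)|\le\delta P(F)+\frac{C\log(8S/\alpha)}{\delta N}.\tag{5}$$

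Ellipsoids with arbitrary centres are defined by quadratic inequalities, so they cut out at most $(r+1)^{2d^2}$ subsets of $r$ points.

Let $P$ be the law of $X_1$ and $N=\lfloor n/2\rfloor$. Fix points $z_1,\dots,z_s$ with $s\le n^4$, and put $g_E(x)=s^{-1}\#\{i:x-z_i\in E\}$. Then

$$g_E=s^{-1}\sum_{l=1}^{s\|g_E\|_\infty}1\{sg_E\ge l\}.$$

These level sets cut out at most $s(2Ns+1)^{2d^2}$ subsets of $2N$ points. Summing (5) over $l$ shows that, with probability at least $1-n^{-3}$, for all $E$ and $\delta$,

$$|P_Ng_E-Pg_E|\le\delta Pg_E+\frac{CD\|g_E\|_\infty}{\delta n}.\tag{6}$$

Now let $P_N$ and $P'_N$ come from disjoint subsamples. Put $\tilde\mu(E)=(P_N\times P'_N)\{(x,x'):x-x'\in E\}$ and $\bar g_E(x)=P(x+E)$. By (5), with probability at least $1-n^{-3}$,

$$\sup_xP'_N(x+E)\le2M(E)+CD/n\quad\text{for all }E.$$

Condition on the second subsample and use its points as the $z_i$ in (6). This bounds $|\tilde\mu(E)-P'_N\bar g_E|$ by the right side of (4), with $P'_N\bar g_E$ in place of $\mu(E)$.

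Next, (5) with sample size $n^4$ and $\delta=n^{-2}$ shows that there are non-random points $z_1,\dots,z_{n^4}$ for which $\|g_E-\bar g_E\|_\infty\le CD/n^2$ for all $E$. Apply (6) to $P'_N$ with these points. Since $P\bar g_E=\mu(E)$ and $\|\bar g_E\|_\infty=M(E)$, this bounds $|P'_N\bar g_E-\mu(E)|$ by the right side of (4). After rescaling $\delta$, it follows that (4) holds for $\tilde\mu$ with probability at least $1-3n^{-3}$.

Finally we use Hoeffding's averaging device [10]. The largest violation of (4), over $E$ and $\delta$, is a non-negative convex function of the estimate. For $\tilde\mu$ it is at most one, so its mean is at most $3n^{-3}$. Since $\hat\mu$ is the average of $\tilde\mu$ over permutations of the sample, the same bound on the mean holds for $\hat\mu$. By Markov's inequality the violation is at most $n^{-2}$ with probability at least $1-3/n$, and this can be absorbed in $C$. □

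## 3. Existence of cross-validation selectors

In (1), let $T$ be any continuous, spherically symmetric function that vanishes at infinity and takes a negative value. Put $b=-\min T/R(\phi)$.

**Theorem 1.** *Let $f$ be any density and let $n\ge d\ge2$. Almost surely:*

(i) *if $n-1<b\,d(d-1)$, then $\inf_HQ(H)=-\infty$;*

(ii) *if $n-1>b\,d(d-1)$, then $Q$ is bounded below, and it attains its infimum provided that it is negative somewhere.*

*Over diagonal matrices, the conclusion of* (ii) *holds almost surely for every $n\ge2$.*

**Corollary 1.** *Let $n_d$ be the largest integer $n$ satisfying*

$$n-1<d(d-1)\big(2^{d/2+1}-1+n^{-1}\big).$$

*For every density, UCV is almost surely unbounded below if $2\le n\le n_d$, and almost surely has a minimizer if $n>n_d$. Over diagonal matrices it almost surely has a minimizer for every $n\ge2$.*

**Remark 1.** For BCV, use $\Delta^2\phi(x)=\{(\|x\|^2-d-2)^2-2(d+2)\}\phi(x)$. Minimizing over $x$ gives $b=2^{d/2}ye^{-(d+2-y)/2}$, where $y=\sqrt{2d+8}-2$. The largest sample sizes covered by part (i) are as follows.

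| $d$ | 2 | 3 | 4 | 5 | 6 | 10 | 20 |
|---|---|---|---|---|---|---|---|
| UCV | 7 | 29 | 85 | 207 | 451 | 5671 | 777861 |
| BCV | 2 | 6 | 13 | 24 | 38 | 122 | 377 |

For BCV, $b\,d(d-1)\to0$ as $d\to\infty$, so the obstruction eventually disappears. Boundedness does not guarantee a BCV minimizer, since that criterion tends to zero for large bandwidths and may be positive throughout.

**Remark 2.** The exponential factor in $n_d$ does not come from the number of parameters. Suppose that just one off-diagonal entry is freed. The proof below, applied in the corresponding coordinate plane, replaces $d(d-1)$ by 2. The UCV threshold is then still about $2^{d/2+2}$.

**Proof of Theorem 1.** Regard pairs of observations as edges on $\{1,\dots,n\}$. The differences along a forest can take arbitrary values, so the determinant of the differences along a forest with $d$ edges is a non-zero polynomial in the data. Almost surely, therefore,

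$$\text{the differences along any forest with $d$ edges are linearly independent.}\tag{7}$$

For (i), choose $r>0$ so that $(n-1)R(\phi)+d(d-1)T(x)<0$ when $\|x\|=r$. Choose a non-singular matrix $U$ that maps $X_1,\dots,X_d$ to the vertices of a regular simplex of side $r$. Let $u$ be a unit normal to the hyperplane through $X_1,\dots,X_d$, and put $H^{-1}=U^TU+tuu^T$.

For distinct $i,j\le d$ we have $\|H^{-1/2}(X_i-X_j)\|=r$. Any other edge forms a forest with $\{1,2\},\dots,\{1,d\}$. By (7) its difference is not orthogonal to $u$, so its contribution to (1) vanishes as $t\to\infty$. The term in braces in (1) thus has a negative limit, while $|H|\to0$.

For (ii), (7) and compactness of the sphere give $\sigma>0$ such that, for every unit vector $u$, the graph of pairs with $|u^T(X_i-X_j)|<\sigma$ contains no forest with $d$ edges. Its component sizes $m_l$ then satisfy $\sum(m_l-1)\le d-1$, whence $\sum m_l(m_l-1)\le d(d-1)$.

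Take $u$ to be an eigenvector for the smallest eigenvalue $\lambda$ of $H$. All but at most $d(d-1)$ ordered pairs have $\|H^{-1/2}(X_i-X_j)\|\ge\sigma\lambda^{-1/2}$. Hence there is $\lambda_0>0$ such that $Q(H)>0$ whenever $\lambda<\lambda_0$. On the set $\lambda\ge\lambda_0$, the function $Q$ is continuous and tends to zero as $\|H\|\to\infty$. This proves (ii).

For diagonal $H$ we may take $u$ to be a coordinate vector. Almost surely no coordinate has ties, so for small $\sigma$ the graph is empty. □

**Proof of Corollary 1.** The function $T$ for UCV is smallest at the origin, and $b=2^{d/2+1}-1+n^{-1}$. Equality in $n-1=b\,d(d-1)$ is impossible: for odd $d$ the right side is irrational, and for even $d$ it would force $n$ both to exceed and to divide $d(d-1)$.

As $t\to\infty$, the term in braces in (1) at $H=tI$ tends to $R(\phi)(1-nb)<0$. So UCV is negative somewhere, and Theorem 1 gives every assertion except unboundedness for $n<d$. In that case fix such a $t$ and add to $H^{-1}$ an increasing multiple of $uu^T$, with $u$ orthogonal to all the differences. □

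## 4. Efficiency of UCV selectors

In this section $d\to\infty$, and both $f$ and $n$ depend on $d$. We write $\hat H$ for any minimizer of UCV over all positive-definite matrices, and $\hat H_{\rm diag}$ for any minimizer over the diagonal ones.

**Theorem 2.** *Fix $\varepsilon>0$. If $f$ is log-concave and $n\ge(1+\varepsilon)n_d$, then $\Gamma(\hat H)/\Gamma^*\to1$ in probability.*

**Theorem 3.** *There is an absolute constant $\nu<2$ with the following property. If $f$ is a product of univariate log-concave densities and $n\ge\nu^{d/2}$, then*

$$\Gamma(\hat H_{\rm diag})\Big/\sup_{H\text{ diagonal}}\Gamma(H)\to1\quad\text{in probability.}$$

For normal data, efficiency yields relative convergence of the matrix itself to a minimizer $H_{\rm MISE}$ of MISE.

**Corollary 2.** *If $f$ is normal, $n\ge(1+\varepsilon)n_d$ and $\log n=O(d)$, then*

$$\big\|H_{\rm MISE}^{-1/2}\hat HH_{\rm MISE}^{-1/2}-I\big\|_F\to0$$

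*in probability, where $\|\cdot\|_F$ is the Frobenius norm.*

**Remark 1.** By Corollary 1, the threshold in Theorem 2 is sharp, including its constant, for every sequence of log-concave densities. No smoothness is assumed, so uniform distributions on convex bodies are covered.

**Remark 2.** Efficiency means that $\mathrm{MISE}(\hat H)-\inf\mathrm{MISE}=o_p(\Gamma^*)$. When $\inf\mathrm{MISE}/R(f)$ stays away from zero, this implies $\mathrm{MISE}(\hat H)/\inf\mathrm{MISE}\to1$. It is the stronger statement when $\Gamma^*=o(R(f))$. When $n$ is so large that $\inf\mathrm{MISE}=o(R(f))$, it is the weaker one.

The proofs separate close pairs of observations from the rest. Define

$$E(H,\rho)=\{y:y^TH^{-1}y\le\rho d\},$$

and let $N_\rho(H)$ be the number of ordered pairs $i\ne j$ with $X_i-X_j\in E(H,\rho)$. The ball of radius $\sqrt d$ has volume at most $(2\pi e)^{d/2}$, so

$$\operatorname{vol}E(H,\rho)\le(2\pi e\rho)^{d/2}|H|^{1/2}.\tag{8}$$

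Lemma 2 shows that only close pairs can mislead the criterion, and Lemma 3 counts them. Neither uses log-concavity, which enters through Lemma 4.

**Lemma 2.** *On the event of Lemma 1, the following hold for all $H$.*

(i) *For all $\delta\in(0,1]$, $\ |\hat p(H)-p(H)|\le2\delta p(H)+CdD^2\delta^{-3}n^{-2}$.*

(ii) *Fix $\rho\in(0,\frac12]$. If $\|f\|_\infty\le1$, $n\le2^d$ and $d$ is large enough, then*

$$|\hat p(H)-p(H)|\le e^{-\rho^2d/13}\{p(H)+n^{-2}\}+\frac{N_\rho(H)}{n(n-1)}+(2\pi e\rho)^{d/2}|H|^{1/2}.\tag{9}$$

**Proof.** Let $\theta\in(0,\frac12]$ and $a=(1+\theta)/\{2(1-\theta)\}$. Then

$$k_H^{1-\theta}=(1-\theta)^{-d/2}w(H)^{-1}\,\phi_{H/2}*\phi_{aH}.$$

We have $R(f*\phi_{H/2})=w(H)p(H)$ and $R(\phi_{aH})=(2a)^{-d/2}w(H)$. The Cauchy–Schwarz inequality therefore gives

$$\sup_x\mathbb E\,k_H(X_1-x)^{1-\theta}\le(1-\theta^2)^{-d/4}p(H)^{1/2}\le e^{\theta^2d/3}p(H)^{1/2}.$$

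For $\tau\in(0,1]$, write $\min(k_H,\tau)=\int_0^\tau1_{E_u}\,du$, where $E_u=\{k_H\ge u\}$. By Markov's inequality, $M(E_u)\le u^{\theta-1}e^{\theta^2d/3}p(H)^{1/2}$. Hence

$$\int_0^\tau M(E_u)\,du\le\gamma\,p(H)^{1/2},\qquad\gamma=\theta^{-1}\tau^\theta e^{\theta^2d/3}.$$

Integrate (4) over $u$. The average of $\min(k_H,\tau)$ over pairs then differs from its expectation by at most

$$\delta p+\frac C\delta\Big(\frac{D\gamma p^{1/2}}n+\frac{\tau D^2}{n^2}\Big)\le2\delta p+\frac{C(\gamma^2+\tau)D^2}{\delta^3n^2}.\tag{10}$$

For (i), take $\tau=1$ and $\theta=1/(2\sqrt d)$, so that $\gamma^2\le Cd$.

For (ii), take $\tau=e^{-\rho d/2}$, $\theta=\rho$ and $\delta=e^{-\rho^2d/12}$. Then $\tau\le\gamma^2=\rho^{-2}e^{-\rho^2d/3}$ and $D\le d^3$, so (10) is bounded by the first term of (9) for large $d$. The remainder $k_H-\min(k_H,\tau)$ lies between zero and the indicator of $E(H,\rho)$. Its pair average and its expectation are bounded by the other two terms, by (8) and because $Y$ has density at most one. □

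**Lemma 3.** *Fix $A\ge2$ and $\eta\in(0,\frac14]$. For all sufficiently small $\rho>0$, depending only on $A$ and $\eta$, the following holds. Let $d\ge4$, $\|f\|_\infty\le1$, $n\le A^d$ and $q=\lceil\eta d\rceil$. With probability at least $1-e^{-d^2}$, every $H$ with $|H|\le A^d$ satisfies*

(i) $N_\rho(H)\le(d+2q)^2$;

(ii) $N_\rho(H)\le(2q)^2$, *provided that* $p(H)\ge A^{-d}$.

**Proof.** *Reduction to stars.* Vizing's theorem [16] states that a graph with $n$ vertices and domination number $g\ge2$ has at most $(n-g)(n-g+2)/2$ edges. The bound is trivial for $g=1$. Joining each vertex outside a smallest dominating set to a neighbour inside it gives a union of disjoint stars with $n-g$ edges.

Consequently, if $N_\rho(H)\ge m^2$, there is a star forest with $m$ edges whose differences $Y_1,\dots,Y_m$, taken as leaf minus centre, all lie in $E(H,\rho)$. We use this with $m=d+2q$ or $m=2q$, so that $m\le2d$.

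For a positive-semidefinite matrix $B$ and an ordering of the edges, put

$$W_j=B+\frac1{\rho d}\sum_{i\le j}Y_iY_i^T,\qquad\ell_j=\frac{Y_j^TW_{j-1}^{-1}Y_j}{\rho d},$$

the latter being defined when $W_{j-1}$ is non-singular. Since $\operatorname{tr}\{(H+B)^{-1}W_j\}\le d+j\le3d$, the arithmetic–geometric mean inequality gives

$$|W_j|\le3^d|H+B|.\tag{11}$$

We shall construct a non-random set $\mathcal B$ of at most $2A^{2d}$ matrices and a constant $L=L(A,\eta)$. We then show that a failure of (i) or (ii) yields an ordered star forest, a matrix $B\in\mathcal B\cup\{0\}$, and $q$ indices $j$ for which

$$0<|W_{j-1}|\le L^d,\qquad\ell_j\le L.\tag{12}$$

The matrix $H$ does not appear in (12), so a union bound will be possible.

*Failure of* (i). Take $m=d+2q$ and $B=0$. By (7), $W_j$ is non-singular for $j\ge d$. Order the edges backwards. When $j>d$ edges remain, their leverages $Y_i^TW_j^{-1}Y_i/(\rho d)$ sum to $d$, so one of them is at most $d/j$. Give that edge the label $j$.

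By the Sherman–Morrison formula its leverage is $\ell_j/(1+\ell_j)$. Thus $\ell_j\le d/(j-d)\le1/\eta$ for the last $q$ indices. With (11), this gives (12).

*Failure of* (ii). Put $a=A^{-d}$, and call $H$ *heavy* if $|H|\le A^d$ and $p(H)\ge a$. Let $\mathcal B$ be a maximal set of heavy matrices such that $\mathbb E\,k_B(Y)k_{B'}(Y)<a^2/2$ for distinct members. For any $J$ members,

$$(Ja)^2\le\mathbb E\Big\{\sum_Bk_B(Y)\Big\}^2\le J+J^2a^2/2,$$

so $\mathcal B$ has at most $2A^{2d}$ elements.

By maximality, or by Jensen's inequality if $H\in\mathcal B$, each heavy $H$ has a partner $B\in\mathcal B$ with $\mathbb E\,k_H(Y)k_B(Y)\ge a^2/2$. As $Y$ has density at most one,

$$a^2/2\le(2\pi)^{d/2}|H^{-1}+B^{-1}|^{-1/2},\qquad a\le(2\pi)^{d/2}|B|^{1/2}.$$

Now $|H+B|=|H|\,|B|\,|H^{-1}+B^{-1}|$. By (11), there is therefore $L_0=L_0(A)\ge1$ such that $|W_j|\le L_0^d$ for all $j$ and

$$\prod_{j=1}^{2q}(1+\ell_j)=\frac{|W_{2q}|}{|B|}\le L_0^d.$$

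(This is the determinant argument familiar from sequential least squares.) At least $q$ of the $2q$ indices must have $\ell_j\le L_0^{d/q}\le L_0^{1/\eta}$, and again (12) holds.

*The union bound.* Fix the ordered forest, $B$ and the $q$ indices. Given the centres of the stars, the $Y_j$ are independent with densities at most one. Given also $Y_1,\dots,Y_{j-1}$, condition (12) confines $Y_j$ to $E(W_{j-1},L\rho)$. By (8), this has probability at most $(2\pi eL^2\rho)^{d/2}$.

For small $\rho$, the chance that (12) holds at all $q$ indices is thus at most $(2\pi eL^2\rho)^{\eta d^2/2}$. The number of choices is at most

$$2n^{4d}\cdot3A^{2d}\cdot2^{2d}\le(2A)^{7d^2}.$$

The product of these bounds is at most $e^{-d^2}$ once $\rho$ is small enough. □

The gain is a difference of terms, and we must also rule out near-cancellation between them. We use two results from convex geometry.

First, a log-concave density with covariance matrix $\Sigma$ satisfies

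$$\|f\|_\infty|\Sigma|^{1/2}\le C^d.\tag{13}$$

With the value of $f$ at its mean in place of $\|f\|_\infty$, this is the slicing theorem of Klartag and Lehec [11, (5)–(6)]. The two values differ by a factor of at most $e^d$ [9].

Second, if $g$ is even and log-concave and $\Lambda$ is symmetric, then

$$t\mapsto\int g(e^{t\Lambda}x)\phi(x)\,dx\quad\text{is log-concave.}\tag{14}$$

This is the (B) theorem of Cordero-Erausquin et al. [5], in the functional form stated in [6, (4)]. Bobkov [2] used the (B) theorem in the related problem of maximizing Gaussian measure over linear maps of fixed determinant.

**Lemma 4.** *Let $f$ be log-concave with $\|f\|_\infty=1$, and let $n\ge2^{d/4}$. Then $\Gamma^*\ge C^{-d}$. For each $\kappa\in(0,1)$ there is a constant $C_\kappa$ such that, for all large $d$,*

$$w(H)\{p(H)+v\}\le C_\kappa\Gamma^*\quad\text{whenever }p(H)\ge\kappa v.\tag{15}$$

*If $\Sigma$ is diagonal, the same holds with $H$, and the supremum defining $\Gamma^*$, restricted to diagonal matrices.*

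**Proof.** Put $H_1=3\Sigma$. Jensen's inequality gives $p(H_1)\ge e^{-d/3}\ge2^{-d/2}=nv$, and (13) gives $w(H_1)\ge C^{-d}$. The first assertion follows from (3).

By (3), $w(p+v)\le\Gamma+2vw$, so it remains to bound $vw(H)$. If $p(H)\ge2v$, then $vw(H)\le\Gamma^*$. Otherwise,

$$\lambda:=\log\frac{p(H_1)}{p(H)}\ge\log(n/2)\ge d/8$$

for large $d$. Since $w(H)p(H)\le1$,

$$\log\frac{w(H)}{w(H_1)}\le-\log p(H)+Cd\le\lambda+Cd\le C\lambda.$$

Write $H=UU^T$ and $H_1=Ue^{2\Lambda}U^T$ with $\Lambda$ symmetric, and set $H_t=Ue^{2t\Lambda}U^T$. The density $g$ of $Y$ is even and log-concave, and

$$w(H_t)p(H_t)=\int g(Ue^{t\Lambda}x)\phi(x)\,dx.$$

As $\log w(H_t)$ is affine in $t$, (14) shows that $\log p(H_t)$ is concave.

Take $t=\lambda^{-1}\log(2/\kappa)$, which lies in $(0,1)$ for large $d$. Then $p(H_t)\ge(2/\kappa)p(H)\ge2v$ and $w(H_t)\ge(\kappa/2)^Cw(H)$. Hence

$$\Gamma^*\ge vw(H_t)\ge(\kappa/2)^Cvw(H).$$

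If $H$ and $\Sigma$ are diagonal, then $U$ and $\Lambda$ can be taken diagonal. □

**Proof of Theorem 2.** Rescale so that $\|f\|_\infty=1$. Assume $\varepsilon\le1$ and put $\kappa=\varepsilon/10$. Suppose that $p(H)\ge\kappa v$, and that $|\hat p-p|\le\xi(p+v)$ at both $H$ and $2H$. Then (2), the bound $\beta p(2H)\le p(H)$ and (15) give

$$|\hat\Gamma(H)-\Gamma(H)|\le3\xi C_\kappa\Gamma^*.\tag{16}$$

We may treat separately the dimensions for which $n>2^d$ and those for which $n\le2^d$. We work on the events of the lemmas, whose probabilities tend to one.

*The case $n>2^d$.* Here $dD^2/(n^2v)\to0$, so Lemma 2(i) gives $|\hat p-p|\le o(1)(p+v)$ uniformly in $H$. By (3), $p\ge\kappa v$ wherever either $\Gamma$ or $\hat\Gamma$ is positive. On that set, which contains $\hat H$, (16) gives $|\hat\Gamma-\Gamma|=o(\Gamma^*)$. The conclusion follows.

*The case $n\le2^d$.* By Lemma 4 there is an absolute constant $A\ge4$ such that $w(H)\ge\Gamma^*/4$ implies $|2H|\le A^d$. Let

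$$\mathcal G=\{H:|2H|\le A^d,\ p(H)\ge\kappa v\}.$$

By (3), $\mathcal G$ contains every $H$ with $\Gamma(H)\ge\Gamma^*/2$.

Fix $\eta>0$ so small that $(1+2\eta)^2\le1+\varepsilon/2$ and $7C_\kappa\eta^2\le\frac14$. Choose $\rho$ as in Lemma 3, with $2\pi e\rho A\le\frac1{16}$. We have $n^{-2}\le v$ and $4^{-d}=o(v)$. Also, because $n\ge(1+\varepsilon)n_d$,

$$\frac{d^2}{n(n-1)}\le\frac{1+o(1)}{2(1+\varepsilon)}\,v.$$

Thus (9) becomes, uniformly over $|H|\le A^d$,

$$|\hat p(H)-p(H)|\le o(1)\{p(H)+v\}+\frac{1+o(1)}{2(1+\varepsilon)}\,\frac{N_\rho(H)}{d^2}\,v.\tag{17}$$

If $H\in\mathcal G$, then $p(2H)\ge p(H)\ge\kappa v\ge A^{-d}$ for large $d$. Lemma 3(ii) therefore applies at both $H$ and $2H$. By (17) we may take $\xi=2\eta^2+o(1)$ in (16), and so

$$\sup_{\mathcal G}|\hat\Gamma-\Gamma|\le7C_\kappa\eta^2\Gamma^*.\tag{18}$$

We now show that $\hat H\in\mathcal G$. By (18), $\hat\Gamma(\hat H)\ge\Gamma^*/2$. It follows from (3) that $w(\hat H)\ge\Gamma^*/4$, so $|2\hat H|\le A^d$, and also that $2\hat p(\hat H)>v$. Lemma 3(i) and (17) then give

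$$v<\{2+o(1)\}\,p(\hat H)+\Big\{\frac{1+\varepsilon/2}{1+\varepsilon}+o(1)\Big\}v.$$

Hence $p(\hat H)\ge\{\varepsilon/8-o(1)\}v\ge\kappa v$, as required.

Using (18) twice gives $\Gamma(\hat H)\ge(1-14C_\kappa\eta^2)\Gamma^*$. Since $C_\kappa$ does not depend on $\eta$, and $\eta$ may be arbitrarily small, the theorem is proved. □

**Proof of Theorem 3.** Rescale each coordinate so that its density has supremum one. Restrict all matrices, and the definition of $\Gamma^*$, to the diagonal class. The case $n>2^d$ is unchanged. For $n\le2^d$, choose $A$ as before.

The coordinates $Y^{(l)}$ of $Y$ are independent with densities at most one, so $\mathbb E|Y^{(l)}|^{-1/2}\le3$. If $Y\in E(H,\rho)$ for some diagonal $H$ with $|H|\le A^d$, the arithmetic–geometric mean inequality gives $\prod_l(Y^{(l)})^2\le(\rho A)^d$. By Markov's inequality this has probability at most $3^d(\rho A)^{d/4}$.

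Choose an absolute constant $\rho$ for which this probability is at most $8^{-d}$ and $2\pi e\rho A\le\frac1{16}$. With probability at least $1-2^{-d}$, $N_\rho(H)=0$ for all such $H$.

Put $\nu=2e^{-\rho^2/13}$, which exceeds $\sqrt2$. For $n\ge\nu^{d/2}$ we have $e^{-\rho^2d/13}n^{-2}=o(v)$. Thus (9) gives $|\hat p-p|\le o(1)(p+v)$ uniformly over diagonal $H$ with $|H|\le A^d$. The argument following (17) now applies with $\kappa=\frac14$ and $\xi=o(1)$. □

**Proof of Corollary 2.** By affine equivariance we may take $\Sigma=I$. It suffices to compare two non-random sequences $H$ and $H'$ whose gains are both $\{1-o(1)\}\Gamma^*$. Constants in this proof may depend on the bound for $d^{-1}\log n$.

Let $h_l$ be the eigenvalues of $H$, and put $x_l=h_l/(2+h_l)$. Then

$$p(H)=\prod_lx_l^{1/2},\qquad s(H):=w(H)p(H)=(2\pi)^{-d/2}\prod_l(2+h_l)^{-1/2}.$$

Since $p(H)>v/2$, the geometric mean of the $x_l$ is at least $c$. Therefore

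$$s(2H)/s(H)=\prod_l(1+x_l)^{-1/2}\le(1+c)^{-d/2},$$

and so

$$\Gamma(H)=\{2+o(1)\}s(H)-vw(H).\tag{19}$$

By (3) and (15), $s(H)$ is of exact order $\Gamma^*$. Moreover $t=|H|^{1/d}$ lies in $[c,C]$, because $h_l\ge2x_l$ and $w(H)\ge\Gamma^*/4\ge C^{-d}$.

Write $h_l=te^{a_l}$, so that $\sum a_l=0$. The function $a\mapsto\log(2+te^a)$ is convex, with second derivative at least $c$ on $[-1,1]$. Hence

$$\log\{s(tI)/s(H)\}\ge c\sum_l\min(a_l^2,1).$$

In particular $p(tI)\ge p(H)$, so (19) also holds at $tI$. As $w(tI)=w(H)$ and $\Gamma(tI)\le\Gamma^*$, we must have $s(tI)/s(H)\to1$. Thus $\|H/t-I\|_F\to0$.

The same holds for $H'$ and $t'=|H'|^{1/d}$. Both $s(tI)$ and $s(t'I)$ are of exact order $\Gamma^*$, so $\{(2+t)/(2+t')\}^{d/2}$ is bounded away from zero and infinity. This gives $t/t'=1+O(d^{-1})$, and the difference in scale contributes only $O(d^{-1/2})$ to the Frobenius norm. □

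## 5. Discussion

The doubt raised in [7] about full matrices in higher dimensions has two sides for UCV. Orientation is more expensive than a count of parameters suggests. For independent log-concave coordinates and large $d$, there is an exponentially wide range of sample sizes in which the diagonal selector is efficient within its class and the full selector does not exist. On the other hand, for log-concave densities in high dimension, the cost has been paid in full once $n$ exceeds $n_d$ by a fixed percentage.

Efficient selection does not imply accurate estimation. For the standard normal density, $\mathrm{MISE}(H)\le R(f)/2$ forces $\prod_l(1+h_l/2)\le16$ and $|H|^{-1/2}\le2n$, by (3). This requires $n\ge(cd)^{d/2}$, which for large $d$ is far beyond $n_d$. For normal data in high dimension, then, UCV can select a full matrix long before the density estimate itself becomes useful.

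Theorem 1 is exact in every dimension, but Theorem 2 is asymptotic and gives no numerical guarantee at $d=3$ or $d=4$. We have not determined how quickly $\varepsilon$ may tend to zero, or the best value of $\nu$. We have not studied the efficiency of local minimizers of UCV below the threshold, or of BCV in growing dimension. Log-concavity is used only through Lemma 4, so Theorem 2 extends to any class of bounded densities for which the conclusions of that lemma can be verified.
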